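# A Triply Exponential Lower Bound for the Tits–Zhou Interior Point Iteration under Every Safeguarded Multiplier Update

Claude

*Autonomous unpublished manuscript*

**Abstract**

The interior point algorithm of Tits and Zhou converges globally and quadratically on nondegenerate linear and convex quadratic programs. We construct nondegenerate linear programs with $n+4$ variables, $5n+8$ constraints and bit size polynomial in $n$ on which, in exact arithmetic, it needs more than $2^{2^{2^n}}$ iterations to come within one unit of the optimal value. This happens from the analytic center, and from all initial points outside an exponentially small fraction of the feasible set. The bound persists if the multiplier update is replaced by any rule that keeps the estimates in $[2^{-n},2^n]$ after a markedly negative multiplier has been observed. A triply exponential upper bound is proved for the original algorithm on nondegenerate convex quadratic programs.

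**Keywords:** Linear programming, quadratic programming, affine scaling, worst-case complexity, Klee–Minty cube.

## 1 Introduction

In 1993, Tits and Zhou [1] derived from an iteration of Herskovits [2] an interior point algorithm for linear programming (LP) and convex quadratic programming (CQP) that uses no barrier parameter. It computes a Newton direction $d$ for the equalities in the optimality conditions and relies on two further devices. First, the stepsize may come within $\|d\|$ of the largest feasible one, which permits quadratic convergence. Second, the multiplier estimates are safeguarded when a negative multiplier appears, which is used in the proof of global convergence. Both devices reappear, with other safeguards, in later algorithms [3,4]. In [1] the algorithm is offered as a simpler alternative to methods that are both polynomial and quadratically convergent, but no iteration bound is given.

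The published lower bounds known to us for interior point methods in LP are singly exponential. Megiddo and Shub [5] showed that affine scaling trajectories started close to the boundary can pass near all vertices of the Klee–Minty cube [6]. Deza et al. [7] made the central path do so by adding exponentially many redundant constraints. Allamigeon et al. [8] proved an exponential bound for log-barrier path-following methods, using data of exponential bit size. Outside LP, long delays that compound from one suboptimal region to the next underlie the lower bounds of Li et al. [9] for softmax policy gradient and of Anagnostides et al. [10] for learning in potential games. We borrow the idea of following the edges of a deformed cube from [5], and that of compounding delays from [9].

In this paper, it is shown that the two devices of [1] together force a *triply* exponential number of iterations. While the iterate waits near a vertex for a slack of size $e^{-T}$ to grow, the stepsize rule drives another slack down to about $e^{-T^2}$. We cut a Klee–Minty cube with $O(n)$ extra facets so that this squaring is repeated at every vertex of the cube.

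The result (Theorem 3.6) is not tied to a particular multiplier update. One linear program of polynomial bit size defeats every choice of estimates within an exponentially wide range, even a choice made with full knowledge of the problem. It does so for every stepsize margin between $\|d\|^n$ and $\|d\|^{1/n}$, and from nearly every initial point. For the algorithm of [1], under the assumptions of its global convergence theorem, three exponentials also suffice (Theorem 3.7). The longer proofs are deferred to the appendix.

## 2 Problem Definition and Algorithm Statement

The problem under study is
$$(P)\qquad \text{minimize } f(x)=\tfrac12\langle x,Hx\rangle+\langle c,x\rangle\quad\text{s.t.}\quad s_i(x):=b_i-a_ix\ge0,\quad i=1,\dots,m,$$
with $H$ symmetric positive semidefinite. Let $A$ be the matrix with rows $a_i$, $S$ the feasible set, $S^0$ the set where all slacks $s_i$ are positive, and $f^*$ the optimal value. A point $x\in S$ is *stationary* if $\nabla f(x)=\sum_i\lambda_i\nabla s_i$ for some $\lambda$, of any sign, supported on the constraints active at $x$. The global analysis in [1] uses three assumptions.

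**Assumption A1.** $S^0$ is nonempty.

**Assumption A2.** The solution set is nonempty and bounded.

**Assumption A3.** At every point of $S$, the active constraints have linearly independent gradients.

Given $x\in S^0$ and multiplier estimates $\mu>0$, let $(d,\lambda)$ be the unique solution of
$$\nabla f(x)+Hd=\sum_i\lambda_i\nabla s_i,\qquad \mu_i\langle\nabla s_i,d\rangle=-s_i(x)\lambda_i\quad\forall i.\tag{1}$$
Then
$$s_i(x+td)=s_i(x)\,(1-t\lambda_i/\mu_i),\tag{2}$$
so the largest feasible stepsize is $\bar t=\min\{\mu_i/\lambda_i:\lambda_i>0\}$, with $\min\emptyset=\infty$. A constraint attaining this minimum is *blocking*.

**Algorithm A** [1].

*Parameters and data.* $\beta\in(0,1)$, $\bar\mu>0$, $x^0\in S^0$, $\mu^0>0$. For $k=0,1,\dots$:

*Step 1.* Compute $d^k,\lambda^k,\bar t^k$ from $(x^k,\mu^k)$. Stop if $d^k=0$.

*Step 2.* Let $t^k=\min\{\max\{\beta\bar t^k,\ \bar t^k-\|d^k\|\},\ 1\}$ and $x^{k+1}=x^k+t^kd^k$.

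*Step 3.* If $\lambda_i^k\le-s_i(x^k)$ for some $i$, *reset* $\mu^{k+1}=\mu^0$. Otherwise let $\mu_i^{k+1}=\min\{\max\{\lambda_i^k,\|d^k\|^2\},\bar\mu\}$ for all $i$. □

Under A1–A3 the iterates converge to the solution set. If second order sufficiency and strict complementarity also hold, and no optimal multiplier exceeds $\bar\mu$, the rate is Q-quadratic [1, Theorems 3.7 and 3.11].

Our lower bound uses much less than Steps 2 and 3. A *run* is any sequence $x^{k+1}=x^k+t^kd^k$ with $x^0\in S^0$ and $0<t^k<\bar t^k$, where $d^k$ is given by (1) for some $\mu^k>0$. Given a positive integer $n$, the run is *$n$-regular* if it has the following two properties.

**(R1) Safeguard.** $\mu^k\in[2^{-n},2^n]^m$ for $k=0$, and also whenever some $i$ satisfies $s_i(x^{k-1})\le1$ and $\lambda_i^{k-1}\le-1$.

**(R2) Long steps.** If $2^n\|d^k\|^{1/n}\le\bar t^k\le1$, then $\|d^k\|^n\le\bar t^k-t^k\le\|d^k\|^{1/n}$.

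**Remark 1.** Algorithm A generates $n$-regular runs whenever $\mu^0\in[2^{-n},2^n]^m$ and $\beta\le1-2^{-n}$, for every $\bar\mu$.

**Remark 2.** Later work such as [3,4] uses, in place of the reset, updates of the type
$$\mu_i^{k+1}=\min\{\max\{\lambda_i^k,\ \min\{\|d^k\|^2+\|\lambda^k_-\|^2,\underline\mu\}\},\ \bar\mu\},$$
where $\lambda_-$ is the negative part of $\lambda$. This update satisfies (R1) if $\underline\mu$, $\bar\mu$ and the $\mu_i^0$ lie in $[2^{-n},2^n]$.

The following known result goes back to Dikin; see [11,12]. It holds because $\lambda$ is a convex combination of basic solutions $\lambda'$ of $A^T\lambda'=A^T\lambda$.

**Lemma 2.1.** Let $A$ be a rational matrix of bit size $L$. If $\lambda=DAd$ with $D$ diagonal and positive definite, then $\|\lambda\|\le2^{\mathrm{poly}(L)}\|A^T\lambda\|$, uniformly in $D$ and $d$. □

We also use standard size estimates for rational linear systems of bit size $L$ [13]. Basic solutions have size $\mathrm{poly}(L)$. An infeasible system has residual at least $2^{-\mathrm{poly}(L)}$ at every point. For a feasible system, the distance to the solution set is at most $2^{\mathrm{poly}(L)}$ times the residual (Hoffman's bound).

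## 3 Complexity Analysis

### 3.1 A Family of Linear Programs

Let $n$ be large, and set
$$\Lambda=2^{n^2},\quad\Lambda_i=\Lambda^{n+1-i},\quad\alpha=2^{-n^4},\quad\alpha_j=2^j\alpha,\quad M=2^{n^5}.$$
For $0\le j\le2n$, let $\ell_j=\Lambda(y/\alpha_j-\xi_0+\alpha_j)$. The *core* $K$ is the polytope of points $\zeta=(\xi_0,\dots,\xi_n,y)$ at which the following $5n+4$ functions are nonnegative, where $\sigma=\pm1$:
$$\begin{aligned}
u_i^\sigma&=(2^i+\xi_{i-1}-\sigma\xi_i)/\Lambda_i&&(1\le i\le n),\\
q_{2i}&=\ell_{2i}&&(0\le i\le n),\\
q_{2i-1}^\sigma&=\ell_{2i-1}+M^iu_i^\sigma&&(1\le i\le n),\\
e^\sigma&=\Lambda(1-\sigma\xi_0),\qquad 1-y.
\end{aligned}$$
The $u_i^\sigma$ define a Klee–Minty cube. The $q_j$ will be called *lines*. We use two linear functions on $K$,
$$\phi=\xi_n+y,\qquad\psi=y-\sum_{i=0}^n3^{n-i}\xi_i.$$

Let $R$ be a large power of $16$ and let $\varepsilon=R^{-1/4}$. In the variables $x=(\zeta,\rho,w)$, consider
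$$\text{minimize } f=\phi+\rho+w\quad\text{s.t.}\quad\zeta\in K,\quad w\ge0,\quad1-w\ge0,\quad\rho\ge0,\quad Rz\ge0,\tag{3}$$
where $z=R^2-\phi-\rho+\varepsilon\psi$. There are $m=5n+8$ constraints. The last four serve to steer the initial point to a prescribed vertex of $K$.

*Conventions.* Throughout the proof of the lower bound, $C$ denotes a positive number at most $2^{\mathrm{poly}(n)}$ that does not depend on $R$, on the run, or on the iteration. Its value may change between occurrences. We choose $R=2^{\mathrm{poly}(n)}$ last, larger than finitely many such numbers. Constants in $O(\cdot)$ are absolute, and $X\approx Y$ means $X=2^{\pm O(n)}Y$.

**Lemma 3.1.** Problem (3) has a bounded feasible set and satisfies A1–A3. □

Fix signs $\sigma_1,\dots,\sigma_n$, and write $u_i=u_i^{\sigma_i}$, $q_{2i-1}=q_{2i-1}^{\sigma_i}$ and $\gamma_i=\sigma_i\sigma_{i+1}\cdots\sigma_n$. Then $(\xi_0,y,u_1,\dots,u_n)$ are affine coordinates on $K$, and
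$$\phi=\sum_{i=1}^n\gamma_i(2^i-\Lambda_iu_i)+\gamma_1\xi_0+y.\tag{4}$$
The face $u_1=\dots=u_n=\rho=w=0$ is a polygon in $(\xi_0,y)$. Its lower boundary runs along the lines $q_0,\dots,q_{2n}$, from $\xi_0=-1$ to $\xi_0=1$. This boundary has two *ends*, and $2n$ *corners* where consecutive lines meet. By (4), the multipliers at these vertices are
$$\begin{aligned}
&\lambda(e^\sigma)=-\sigma(\gamma_1+\alpha_j)/\Lambda,&&\lambda(q_j)=\alpha_j/\Lambda&&\text{at the end }e^\sigma=q_j=0,\\
&\lambda(q_j)=(\gamma_1+2\alpha_j)/\Lambda,&&\lambda(q_{j+1})=-2(\gamma_1+\alpha_j)/\Lambda&&\text{at the corner }q_j=q_{j+1}=0,\\
&\lambda(u_i)=-\gamma_i\Lambda_i-M^i\lambda(q_{2i-1}),&&\lambda(\rho)=\lambda(w)=1&&\text{in both cases.}
\end{aligned}\tag{5}$$
Inactive constraints have multiplier zero. We call the end $\xi_0=\gamma_1$ the *departure vertex* of $\gamma$, and the other end its *rest vertex*.

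Define an edge path as follows. Start at the departure vertex of $\gamma=(1,\dots,1)$ and follow the lower boundary to the rest vertex. Let $p$ be the least index with $\gamma_p=1$, and follow the edge on which $u_p$ increases. All $\ell_j$ with $j$ odd are positive on this edge, so it ends when $u_p^{-\sigma_p}=0$. This reverses $\gamma_1,\dots,\gamma_p$ and leaves us at the departure vertex of the new $\gamma$, where the procedure is repeated.

Thus $\gamma$ runs through all $2^n$ sign vectors like a binary counter. By (5), the constraint that is left at each vertex has a negative multiplier. At the rest vertex of $(-1,\dots,-1)$ all active multipliers are positive, so this vertex is the unique solution and is strictly complementary.

The odd lines are the key to the construction. At the corner where $q_{2i-1}$ is about to be left, $u_i$ has by far the largest multiplier, whatever the sign of $\gamma_i$. Each traversal of the polygon therefore makes every $u_i$ blocking in turn.

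Finally, let $(P_n)$ be problem (3) written in the variable $R^{-8n-4}x$, with every slack multiplied by $R^{-4}$ and with objective values unchanged. All its slacks are at most $1$ on the feasible set. Runs on (3) and on $(P_n)$ correspond, with the same $\mu^k$, through
$$(d,\lambda,t,\bar t)\longmapsto(R^{-8n}d,\ R^4\lambda,\ R^{-4}t,\ R^{-4}\bar t).\tag{6}$$

### 3.2 Lower Bound

Consider an $n$-regular run on $(P_n)$ whose initial point satisfies
$$s_i(x^0)\ge2^{-m}\max_{x\in S}s_i(x)\quad\forall i.\tag{7}$$
We describe it in the coordinates of (3). The *depth* of constraint $i$ is $D_i=\log(1/s_i)$. Iteration $k$ is *proper* if $\mu^0,\dots,\mu^k\in[2^{-n},2^n]^m$. By (R1) and (6),
$$\text{if $k$ is proper and }\min_i\lambda_i^k\le-R^{-4},\text{ then $k+1$ is proper.}\tag{8}$$
Write $-(1-\theta)/R$ for the component of $\lambda$ associated with $Rz\ge0$, and let $I$ index the other constraints. The first equation in (1) becomes
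$$\sum_{i\in I}\lambda_i\nabla s_i=\nabla w+\theta\nabla(\phi+\rho)+(1-\theta)\varepsilon\nabla\psi.\tag{9}$$

**Lemma 3.2.** At a proper iteration, $\|\lambda\|\le C$, $1/C\le t\le C$, and
$$\frac1{CR}\le\theta\le\min\Big\{2,\frac{CR}\rho\Big\},\qquad|1-\theta|\le\frac{C\|d\|}R,$$
$$R^{-8n^2}\|d\|^n\le1-t/\bar t\le\min\{1/2,\|d\|^{1/n}\}.\tag{10}$$
In particular, the step changes no depth by more than $n\max\{0,\log(1/\|d\|)\}+C\log R$. □

A point is *near* a vertex if all constraints active at that vertex have slack at most $\delta$. Here $\delta\ge1/C$ is a small number fixed in the appendix.

At a vertex $v$ of the path, let $\lambda^v$ be the multiplier vector (5) and let $\lambda^v_{\max}\ge1$ be its largest component. The *rate* of an active constraint is
$$r_i=\log\big(1+|\lambda_i^v|/\lambda^v_{\max}\big).$$
We call the constraint *negative* or *positive* according to the sign of $\lambda_i^v$, and *passive* if $0<\lambda_i^v\le2^{-3n}\lambda^v_{\max}$. The lines and the $e^\sigma$ are passive whenever they are positive.

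**Proposition 3.3.** Let $v,v'$ be consecutive vertices of the path, where constraint $p$ is left and constraint $p'$ is met. Suppose a proper iterate is near $v$ and has $D_p\ge\sqrt R$. Put $W=D_p/r_p$, and suppose $D_i\ge2^{6n}r_iW$ for every other negative constraint.

Then the run stays near $v$ for at least $2^{-3n}W$ iterations and later reaches a proper iterate near $v'$. At the first such iterate, $D_{p'}\le C\log R$, and the depths of the constraints active at both vertices have changed as follows.

(i) A negative constraint has lost at most $2^{5n}r_iW$. A positive one has gained at least $2^{-O(n)}r_iW$, and a passive one has gained $\approx r_iW$.

(ii) No constraint has gained more than $2^{O(n)}WD_p$.

(iii) If all positive constraints but one are passive, and $r_i\ge r_p/3$ for all $i$ active at $v$, then the remaining positive constraint has gained $\approx WD_p$.

Here $D_p$ denotes the initial depth of $p$. □

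Let $U_i$ be the depth of $u_i$. Consider a proper iterate near the departure vertex of $\gamma$. Let $\Delta$ be the depth of the active constraint $e=e^{\gamma_1}$, and let $W=\Delta/r_e$. We say that the run is *ready at $\gamma$ with depth $\Delta$* if

(a) $\Delta\ge R^{2/3}$, and the active line has depth at most $\Lambda\alpha\Delta$;

(b) $U_i\le M^{1/2}\Delta^2$ for all $i$;

(c) $U_i\ge\Lambda^{1/2}r_{u_i}W$ whenever $\gamma_i=1$.

**Proposition 3.4.** If the run is ready at $\gamma\ne(-1,\dots,-1)$ with depth $\Delta$, then it is later ready at the successor of $\gamma$ with depth $\Delta'\ge\Delta^2$.

*Proof.* We apply Proposition 3.3 at each vertex in turn.

*The departure vertex.* The hypotheses follow from (a) and (c). Since $r_{u_i}/r_e\ge\Lambda/4$ and $W\le4\Lambda^{n+1}\Delta$, on arrival at the first corner we have
$$\Delta\le U_i\le2M^{1/2}\Delta^2\quad\forall i.$$
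The active line gains $\approx\alpha\Delta$, so its depth becomes $2^{\pm O(n^2)}\alpha\Delta$.

*The corners.* The rates of the two lines at a corner are within a factor $3$ of each other. Hence the line just met acquires a depth $\approx D_p$, where $p$ is the line being left. There are $2n$ corners, so by induction
$$D_p=2^{\pm O(n^2)}\alpha\Delta\ge\sqrt R$$
at each of them, provided the hypothesis on the negative $u_l$ holds. To check it we distinguish two cases.

If an even line is being left, then $\lambda^v_{\max}\le\Lambda^n$, so $W\le4\Lambda^{n+1}D_p$. One $u_l$ has a very large negative multiplier, but every rate is at most $\log(1+M^n)\le n^6$. Thus $r_{u_l}W\le2^{O(n^3)}\alpha\Delta$ for all $l$. By (ii), no $U_l$ gains more than $\Delta^2$.

If $q_{2i-1}$ is being left, then $\lambda^v_{\max}=\lambda(u_i)\approx M^i/\Lambda$, and all other positive constraints are passive. For $l\ne i$ we have $r_{u_l}/r_p\le4\Lambda^{n+1}$, so again $r_{u_l}W\le2^{O(n^3)}\alpha\Delta$. Moreover $W\approx M^iD_p$, so by (iii) $U_i$ gains $\approx M^iD_p^2$.

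Since $\alpha=2^{-n^4}$, every $U_l$ stays above $\Delta/2$, and the hypothesis holds at every corner. On arrival at the rest vertex,
$$U_i=2^{\pm O(n^4)}M^i\Delta^2\quad\forall i.\tag{11}$$
The active line then has depth at most $\Delta$, and the newly met constraint $e$ has depth at most $C\log R$.

*The rest vertex.* Let $p$ now be the least index with $\gamma_p=1$. At both ends of a polygon, the rates of $e$ and of the $u_i$ are $2^{\pm O(n^3)}$. Hence
$$W=U_p/r_{u_p}=2^{\pm O(n^4)}M^p\Delta^2.$$
The other negative constraints are among the $u_i$ with $i>p$. Since $M=2^{n^5}$, (11) shows that they satisfy the hypothesis of Proposition 3.3 and keep at least half their depth. The run therefore reaches the next departure vertex, where $e$ has depth
$$\Delta'\approx W/(\Lambda\lambda^v_{\max})=2^{\pm O(n^4)}M^p\Delta^2\ge\Delta^2.$$
The active line has depth $\approx\alpha\Delta'$, which gives (a). By (11) and (ii), $U_i\le C\Delta^2+2^{O(n^4)}\Delta'^2$, which gives (b).

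It remains to check (c). Let primes refer to the new vertex. Its largest multiplier is $\Lambda_p$, so
$$W'\approx\Lambda\Lambda_p\Delta'\approx W\Lambda_p/\lambda^v_{\max}.$$
For $i>p$, (c) follows from (11). For $i<p$, the constraint $u_i$ was positive at the rest vertex, with multiplier $\Lambda_i\ge\Lambda\Lambda_p$. Hence
$$U_i\ge2^{-O(n)}W\Lambda_i/\lambda^v_{\max}\ge2^{-O(n)}\Lambda W'.$$
Since $r'_{u_i}\le\log(1+\Lambda^n)\le n^3$, (c) follows. □

**Proposition 3.5.** At some iteration the run is ready at $(1,\dots,1)$. □

**Theorem 3.6.** For all sufficiently large $n$, the linear program $(P_n)$ has $n+4$ variables, $m=5n+8$ constraints and bit size polynomial in $n$. It satisfies A1–A3 and has a unique, strictly complementary solution. Every $n$-regular run on $(P_n)$ whose initial point satisfies (7) has
$$f(x^k)>f^*+1\qquad\text{for all }k\le2^{2^{2^n}}.$$

*Proof.* The properties of $(P_n)$ were established in Section 3.1. By Propositions 3.5 and 3.4, the run becomes ready at $(-1,\dots,-1)$ after $2^n-1$ squarings, with depth
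$$\Delta>4^{2^{2^n-1}}=2^{2^{2^n}}.$$
There $W\ge\Lambda\Delta/2$, so by Proposition 3.3 the run stays near the last departure vertex for more than $\Delta+1$ iterations. By (4), $f-f^*>3/2$ at that vertex, and hence $f-f^*>1$ near it. Since $f$ decreases along a run, the claim follows. □

**Corollary.** Let $n$ be large, $\beta\le1-2^{-n}$, $\mu^0\in[2^{-n},2^n]^m$, and $\bar\mu>0$. The bound of Theorem 3.6 holds for Algorithm A started at the analytic center of $(P_n)$. It holds with probability at least $1-m^22^{-m}$ when $x^0$ is uniformly distributed in $S$.

*Proof.* By Remark 1, only (7) needs checking. The analytic center $x^c$ satisfies $\sum_is_i(x)/s_i(x^c)=m$ for all $x$, so $s_i(x^c)\ge\max_Ss_i/m$. Next, shrink $S$ by the factor $1-2^{-m}$ toward a maximizer of $s_i$. The $i$th inequality in (7) holds on the resulting set, so it fails with probability at most $(n+4)2^{-m}$. □

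In particular, $\bar\mu$ may be taken so large that the run eventually converges quadratically.

### 3.3 Upper Bound

We return to the general problem $(P)$. Let $V$ be the number of distinct values of $f$ at stationary points. The proof of the next result shows that $V\le2^m$.

**Theorem 3.7.** Suppose A1–A3 hold. Let the problem data, $x^0$, $\mu^0$, $\beta$, $\bar\mu$ and a tolerance $\eta>0$ be rational, of total bit size $L$. Then Algorithm A reaches $f(x^k)\le f^*+\eta$ within $2^{2^V\mathrm{poly}(L)}$ iterations. □

Thus, over inputs satisfying A1–A3 whose size is bounded by a sufficiently large fixed polynomial in $m$, the worst-case iteration count $N$ of Algorithm A satisfies $\log\log\log N=\Theta(m)$. This holds for both LP and CQP.

## 4 Discussion

The convergence theorems of [1] can be supplemented by a triply exponential iteration bound, and by no bound of lower exponential height. Changing the multiplier update within (R1) does not help. Neither does replacing the margin $\|d\|$ by another fixed power of $\|d\|$, or starting at the analytic center.

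One exponential is easily removed. If the stepsize $\min\{\beta\bar t^k,1\}$ is used at the iterations that trigger a reset, the bound of Theorem 3.7 improves to $2^{V\mathrm{poly}(L)}$; see the end of its proof.

The lower bound has limitations. The programs $(P_n)$ are badly scaled, their initial gap may be as large as $2^{\mathrm{poly}(n)}$, and the slacks along the run are far too small for floating point arithmetic. Nothing is claimed for iterations that add a centering term to (1), omit constraints from it, or violate (R1).

## 5 Appendix: Proof of Some Results

**Proof of Lemma 3.1.** On $K$ we have $|\xi_i|\le2^{i+1}-1$ and $-2\alpha\le y\le1$. All slacks are positive at $\xi=0$, $y=1/2$. Also $\Lambda_i(u_i^++u_i^-)\ge2$ and $\ell_j\ge-3\Lambda$, so $q_{2i-1}^\sigma=0$ forces $\Lambda_iu_i^\sigma<1$. Hence, for each $i$, only one sign $\sigma_i$ occurs among the constraints active at a given point. We use the corresponding coordinates $(\xi_0,y,u_1,\dots,u_n)$.

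Call an active line $q_{2i-1}$ *loose* if $u_i>0$. Call the other active lines, together with the active constraints among $e^\pm$ and $1-y$, *planar*. A planar line $q_j$ has $\ell_j=0$. The equations $\ell_j=\ell_k=0$ with $j\ne k$ give $(\xi_0,y)=(\alpha_j+\alpha_k,\alpha_j\alpha_k)$, and at this point
$$\ell_l=\Lambda(\alpha_l-\alpha_j)(\alpha_l-\alpha_k)/\alpha_l.\tag{12}$$
No line is active when $y=1$. So there are at most two planar constraints, and their $(\xi_0,y)$-gradients are independent.

Consider a vanishing linear combination of active gradients. The $u_i$-components show that loose lines have coefficient zero. The $(\xi_0,y)$-components then show the same for planar constraints, and the coefficients of the $u_i$ vanish in turn. Thus $K$ satisfies A3.

The feasible set of (3) is given by $\zeta\in K$, $0\le w\le1$ and $0\le\rho\le R^2-\phi+\varepsilon\psi$. The last bound is positive on $K$, and the lemma follows. □

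**Proof of Lemma 3.2.** System (1) separates into a part for $w$ and a part for $(\zeta,\rho)$, so both $w$ and $\phi+\rho$ decrease along the run. By (7), $1-w\ge1/C$ and $R^2/C\le z\le2R^2$. Solving the part for $w$ gives $1/C\le\lambda(w)\le1$ and $|\lambda(1-w)|\le1$.

By (9), $\lambda(\rho)=\theta$, and the core components of $(d,\lambda)$ solve (1) on $K$ for the objective
$$h=\theta\phi+(1-\theta)\varepsilon\psi.$$
By Lemma 2.1 they have norm at most $C\|\nabla h\|\le C(|\theta|+\varepsilon)$. Put $a=z/(R\mu_z)$, where $\mu_z$ is the estimate for $Rz\ge0$, so that $R/C\le a\le CR$. The equation in (1) for this constraint reads
$$(1-\theta)a=\langle\nabla z,d\rangle=\theta\rho/\mu_\rho+\langle\varepsilon\nabla\psi-\nabla\phi,d_\zeta\rangle.\tag{13}$$
The last term is at most $C(|\theta|+1)$ in absolute value. It follows first that $|\theta|\le2$, and then that
$$\theta=\big(1+O(C/R)\big)\frac a{a+\rho/\mu_\rho}.$$
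Together with (13), this gives the bounds on $\theta$. It also gives $\|\lambda\|\le C$, $1/C\le\bar t\le C$ and $\|d\|\le R^3$.

By (6), the premise of (R2) holds for $(P_n)$. Its conclusion yields
$$R^{-8n^2}\|d\|^n\le1-t/\bar t\le CR^{-4}\|d\|^{1/n},$$
which implies (10). The last claim follows from (2), since $1-t/\bar t\le1-t\lambda_i/\mu_i\le C$. □

**Choice of $\delta$.** Consider a proper iterate and a vertex $v$ of $K$ with active set $B$. Let $\varsigma=\max_{i\in B}s_i$. If $\varsigma$ is below a suitable threshold $1/C$, the other core slacks are at least $1/C$. The second equation in (1), for $i\in B$, gives $\|d_\zeta\|\le C\varsigma\|\nabla h\|$. For the other core constraints it then gives $|\lambda_j|\le C\varsigma\|\nabla h\|$. The first equation now yields
$$\|\lambda_{\rm core}-\lambda^v(h)\|\le C\varsigma\|\nabla h\|,\tag{14}$$
where $\lambda^v(h)$ is the multiplier vector of $v$ for the objective $h$.

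The same argument applies at a vertex of the path, with $\rho$ and $w$ included in $B$. Using (9) and $|1-\theta|\le C\|d\|/R$, it gives
$$\|d\|\le C\varsigma,\qquad\|\lambda-\lambda^v\|\le C\varsigma.\tag{15}$$

These constants do not depend on $\delta$. We fix $\delta\ge1/C$ so small that the following hold.

- The errors $C\delta$ above are below $2^{-3n}$, and below a quarter of the modulus of every nonzero vertex multiplier for $f$ on the path or for $\psi$ on $K$.
- Near such a vertex, inactive constraints have slack at least $10\delta$ before and after the step. Near a vertex of the path, $f$ is within $1/2$ of its value at the vertex.
- At any point of $K$, the constraints with slack at most $\delta$ are active at a common vertex.

**Proof of Proposition 3.3.** Let $B$ be the active set of $v$, and put $\kappa=2^n$ and $\nu_i=|\lambda_i^v|/\lambda^v_{\max}$. Note that $r_iW\ge\sqrt R/C$ for all $i\in B$, so additive errors of size $C\log R$ are negligible.

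*Waiting near $v$.* By (15), each $\lambda_i$ with $i\in B$ is within a factor $2$ of $\lambda_i^v$. In particular (8) applies. Since $\bar t/2\le t<\bar t$,
$$\nu_i/(8\kappa^2)\le t|\lambda_i|/\mu_i\le\bar t|\lambda_i|/\mu_i\le4\kappa^2\nu_i\quad\forall i\in B.$$
By (2) and concavity of the logarithm, in one step a negative constraint loses between $r_i/(8\kappa^2)$ and $4\kappa^2r_i$ in depth, and a positive one gains at least $r_i/(8\kappa^2)$. A passive one has $\bar t\lambda_i/\mu_i\le1/2$, so it is not blocking and gains at most $16\kappa^2r_i$. Constraints outside $B$ are not blocking either.

Consequently $s_p$ first exceeds $\delta$ after between $W/(8\kappa^2)$ and $8\kappa^2W+1$ steps. Until then, every other negative constraint loses at most $2^{4n+6}r_iW$, so the iterate remains near $v$. This gives (i) for the waiting period.

Throughout this period $\|d\|\ge s_p/C\ge e^{-D_p}/C$. By Lemma 3.2, no step adds more than $2nD_p$ to a depth, which gives (ii).

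In case (iii), the exceptional constraint is blocking at every step. Between steps $2^{-3n-1}W$ and $2^{-3n}W$ of the wait, all constraints in $B$ have depth at least $2^{-O(n)}D_p$. By (15) and (10), the blocking constraint gains at least $2^{-O(n)}D_p$ in each of these steps. This gives (iii).

*Crossing the edge.* At the end of the wait, $s_p>\delta$ and $s_{p'}>\delta$, and the constraints in $E=B\setminus\{p\}$ have depth at least $\sqrt R/C$.

Consider any proper iterate with $s_p,s_{p'}>\delta$ and with $s_i\le1/R$ on $E$. It lies within $C/R$ of the edge $[v,v']$, so all slacks in $I\setminus E$ lie between $1/C$ and $C$. Let $g=v'-v$. By (1), $d=\tau g+O(C/R)$ for a scalar $\tau$ with $|\tau|\le C$. Taking the inner product of (9) with $g$ gives
$$\langle\nabla f,g\rangle=-\tau\sum_{j\in I\setminus E}\frac{\mu_j\langle\nabla s_j,g\rangle^2}{s_j}+O(C/R).$$
The left side is at most $-1/C$, so $\tau\ge1/C$. Hence $\|d\|\ge1/C$ and $\lambda_p\le-1/C$. The next iteration is therefore proper, $s_p$ grows by a factor at least $1+1/C$, and no depth changes by more than $C\log R$.

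Since $s_p\le C$, we have $s_{p'}\le\delta$ after at most $C$ such steps, during which the slacks in $E$ stay below $1/R$. The crossing changes each depth by at most $C\log R$ in total, which completes the proof. □

The proof of Proposition 3.5 uses the following lemma. Let $v_0$ be the vertex of $K$ with active set $B_0=\{u_1^+,\dots,u_n^+,e^+,q_{2n}\}$. List the remaining core constraints in the order
$$e^-,\ q_0,\ q_1^+,\ q_1^-,\ q_2,\ \dots,\ q_{2n-1}^+,\ q_{2n-1}^-,\ 1-y,\ u_1^-,\ \dots,\ u_n^-.$$

**Lemma A.1.** For the objective $\psi$, all active multipliers at all vertices of $K$ are nonzero. At $v_0$ they are positive, with
$$\lambda(u_i^+)\approx\Lambda_i,\qquad\lambda(e^+)\approx1/\Lambda,\qquad\lambda(q_{2n})\approx\alpha/\Lambda.$$
At any other vertex, the first active constraint in the list has a negative multiplier.

*Proof.* At a vertex there are exactly two planar constraints, and for each $i$ at least one of $u_i$, $q_{2i-1}$ is active. In the corresponding coordinates,
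$$\psi=\text{const}+y-G_0\xi_0+\sum_{i=1}^n\sigma_iG_i\Lambda_iu_i,$$
where $G_n=1$ and $G_{i-1}=3^{n-i+1}+\sigma_iG_i$. Thus $1\le G_i\le3^{n+1}$.

A loose line $q_{2i-1}$ has multiplier $\sigma_iG_i\Lambda_i/M^i$, and contributes at most $2^{O(n^4)}/M$ to the $(\xi_0,y)$-components. The planar constraints therefore have the multipliers of an objective $G'y-G''\xi_0$ with $1/2\le G'\le2$ and $G''\ge1/2$. There are four cases.

- *Two lines $q_j,q_k$ with $j<k$.* Then
$$\lambda(q_j)=\frac{G'-G''/\alpha_k}{\Lambda(1/\alpha_j-1/\alpha_k)}<0,\qquad\lambda(q_k)=\frac{G''}\Lambda-\lambda(q_j)>0.$$
Both have modulus at least $2^{-O(n^2)}$. By (12), $q_j$ is the first active constraint in the list.
- *$e^-$, with $q_0$ or $1-y$.* Then $\lambda(e^-)<0$, and the other planar multiplier is nonzero.
- *$e^+$ and $1-y$.* No line is active, $\lambda(1-y)<0$, and $\lambda(e^+)>0$.
- *$e^+$ and $q_{2n}$.* No other line is active. The multipliers are $\lambda(e^+)=(G_0-\alpha_{2n})/\Lambda$, $\lambda(q_{2n})=\alpha_{2n}/\Lambda$ and $\lambda(u_i)=\sigma_iG_i\Lambda_i$.

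Finally, an active $u_i$ has multiplier $\sigma_iG_i\Lambda_i-M^i\lambda(q_{2i-1})$. This is nonzero, because the second term is either zero or dominant. □

**Proof of Proposition 3.5.** While $\rho\ge\rho^0/2\ge R^2/C$, Lemma 3.2 gives $\theta\le C/R$. The multiplier of $Rz\ge0$ is then below $-1/(2R)$, so (8) applies, and $\rho$ loses at most a fraction $C/R$ per step. This *slow period* therefore lasts at least $R/C$ iterations. In each of them, core depths change by at most $C\varepsilon$, and $w$ loses at least a fraction $1/C$.

*Reaching $v_0$.* We claim that $\zeta$ is near $v_0$ at one of the first $\sqrt R$ iterations. Call one of these iterations *far* if $\zeta$ is near no vertex of $K$.

At a far iteration, the core constraints with slack at most $\delta$ form a proper subset of the active set of a vertex. By Lemma A.1, $\nabla h$ is at distance at least $\varepsilon/C$ from the span of their gradients. So some core constraint has $s_j>\delta$ and $|\lambda_j|\ge\varepsilon/C$. Now
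$$\langle\nabla h,d_\zeta\rangle=-\sum_{\rm core}s_i\lambda_i^2/\mu_i,\qquad|\theta\langle\nabla\phi,d_\zeta\rangle|\le C\varepsilon/R.$$
Hence a far iteration lowers $\psi$ by at least $\varepsilon/C$, and no iteration raises it by more than $C/R$. There are thus at most $C/\varepsilon$ far iterations.

Among the first $\sqrt R$ iterations, let $N_j$ count those near a vertex whose first active constraint in the list is the $j$th. For that constraint, consider the quantity $\max\{0,\,D_j+1-\log(1/\delta)\}$, which is initially at most $C$. By (14) and Lemma A.1, it falls by at least $\varepsilon/C$ at each iteration counted by $N_j$. It can rise only at far iterations and at those counted by some $N_l$ with $l<j$, and then by at most $C\varepsilon$. Therefore
$$N_j\le C\Big(1/\varepsilon+\sum_{l<j}N_l\Big).$$
It follows that $\sum_jN_j\le(C+1)^m/\varepsilon$. Since $(C+1)^m\le2^{\mathrm{poly}(n)}$ and $1/\varepsilon=R^{1/4}$, the claim holds.

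*Accumulating depth.* On first arrival near $v_0$, the depths in $B_0$ are at most $CR^{1/4}$. Let $\hat\lambda=\lambda^{v_0}(\psi)$. Near $v_0$, (14) gives
$$\lambda_i=\chi_i\varepsilon\hat\lambda_i+O(C\theta),\qquad\tfrac12\le\chi_i\le2,\qquad i\in B_0.\tag{16}$$
So $\zeta$ stays near $v_0$ for the rest of the slow period. At its end the depths in $B_0$ are at least $R^{3/4}/C$, and $w\le\delta$.

Now continue as long as $\rho>\delta$ and the slacks in $B_0$ are at most $1/R$. If $\theta\ge1/2$, the right side of (13) is at least $1/C$, so $1-\theta\ge1/(CR)$. The same bound is trivial if $\theta<1/2$. By (8), the iterations remain proper.

Each step multiplies $\rho$ by at most $e^{-\theta/C}$. Hence there are finitely many of these steps, and the sum of all values of $\theta$ so far is at most $C\log R$.

Fix a threshold $1/C$ for $\theta$ below which $t|\lambda_i|/\mu_i\le1/2$ on $B_0$. Below it, (16) shows that $D_i$ changes by $2^{\pm O(n)}t\varepsilon\hat\lambda_i+O(C\theta)$. At most $C\log R$ steps exceed the threshold. In each of them $\|d\|\ge\rho\theta/\mu_\rho\ge1/C$, so depths change by at most $C\log R$. The depths in $B_0$ therefore stay above $R^{3/4}/C$, and the process ends with $\rho\le\delta$.

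At that moment the iterate is proper and near the first departure vertex. Let $T\ge R/C$ be the sum of the stepsizes since the first arrival near $v_0$. Then $D_i\approx\varepsilon T\hat\lambda_i$ on $B_0$. By Lemma A.1, $\Delta\ge R^{3/4}/C$, the active line has depth $\approx\alpha\Delta$, and $U_i\approx\Lambda\Lambda_i\Delta$. This gives (a) and (b). At this vertex $\lambda^v_{\max}=1$, so $W\approx\Lambda\Delta$ and $r_{u_i}\le n^3$. Since $\Lambda_i\ge\Lambda$, (c) holds. □

**Proof of Theorem 3.7.** Here $C$ denotes numbers at most $2^{\mathrm{poly}(L)}$. We consider only iterations with $f(x^k)>f^*+\eta$.

*Basic bounds.* The objective decreases along the run [1, Proposition 3.1]. Let $x^*$ be a solution of polynomial size. Every iterate satisfies
$$x\in S,\qquad\langle\nabla f(x^*),x-x^*\rangle\le C,\qquad\|H(x-x^*)\|_\infty\le C.$$
By A2 this polyhedron is bounded, so $\|x\|\le C$. Assumption A2 also gives $H+A^TA\succeq C^{-1}\mathrm{Id}$.

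Clearly $\mu_i\le C$, so $s_i|\lambda_i|\le C\|d\|$ by (1). If no reset occurs, each negative $\lambda_i$ satisfies $\lambda_i^2\le s_i|\lambda_i|$. By convexity and (1),
$$\eta<\sum_i\lambda_i\big(s_i(x)-s_i(x^*)\big)+C\|d\|\le C\|d\|+C\|d\|^{1/2}.$$
Thus $\|d\|\ge1/C$ at every iteration without a reset, and Step 3 gives $\mu_i\ge1/C$ at all iterations.

From $(H+A^T\mathrm{diag}(\mu_i/s_i)A)d=-\nabla f(x)$ we get $\|d\|\le C$. Lemma 2.1 then gives $\|\lambda\|\le C$, so $t\ge1/C$. Writing $x^+$ for the next iterate, we obtain
$$f(x)-f(x^+)=t(1-t/2)\langle d,Hd\rangle+t\sum_i\frac{\mu_i(a_id)^2}{s_i}\ge\frac{\|d\|^2}C,\tag{17}$$
$$s_i(x^+)\ge s_i(x)\min\{1/2,\ 1-\beta,\ \|d\|/2\}.\tag{18}$$

*Short iterations.* For an index set $J$, consider the linear system in $(x',\lambda')$
$$x'\in S,\quad s_i(x')=0\ \ (i\in J),\quad\lambda_i'=0\ \ (i\notin J),\quad Hx'+c+A^T\lambda'=0.\tag{19}$$
Any two solutions satisfy $\langle x'-x'',H(x'-x'')\rangle=0$ (compare [1, Lemma A.3]). They therefore share one objective value $f_J$ and, by A3, one multiplier vector $\lambda^J$, which has polynomial size. In particular $V\le2^m$.

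Call an iteration *short* if $\|d\|\le\delta_1$, where $\delta_1\ge1/C$ is sufficiently small. Put $J=\{i:s_i\le\|d\|^{1/2}\}$. Then $(x,\lambda)$ satisfies (19) up to a residual $C\|d\|^{1/2}$. So (19) is feasible, and Hoffman's bound gives
$$|f(x)-f_J|+\|\lambda-\lambda^J\|\le C\|d\|^{1/2}.\tag{20}$$
If $\lambda^J\ge0$, then $f_J=f^*$, contradicting $f(x)>f^*+\eta$. Hence $\lambda_p^J\le-1/C$ for some $p$.

Suppose the next iteration is also short, with index set $J'$. The slacks in $J\cup J'$ are at most $C\delta_1^{1/2}$. These constraints are therefore active at a common feasible point, and their gradients are independent. By (1) and (20), $\|A^T(\lambda^J-\lambda^{J'})\|\le C\delta_1^{1/2}$. Both vectors have polynomial size, so they are equal. Thus, throughout a maximal stretch of consecutive short iterations, one fixed index $p$ has $\lambda_p\le-1/C$.

*Counting.* Let $Z_k=2+k+\max_i\max\{0,\log(1/s_i(x^k))\}$, and suppose a stretch begins with value $Z$. During the stretch, $s_p$ grows by a factor at least $1+1/C$ per step, so there are at most $CZ$ steps. In each of them $\|d\|\ge s_p/C\ge e^{-Z}/C$. By (18), the stretch ends with value at most $CZ^2$.

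Call a stretch *slow* if it contains an iteration with $\|d\|\le\delta_2$. By (17), $f$ falls by at least $\delta_1^2/C$ between any two stretches. For a sufficiently small $\delta_2\ge1/C$, (20) then shows that different slow stretches correspond to different values $f_J$. There are thus at most $V$ slow stretches.

Every iteration outside them has $\|d\|>\delta_2$. By (17) there are at most $C$ such iterations, and by (18) each adds at most $C$ to $Z_k$. Starting from $Z_0\le C$, we conclude that $k\le Z_k\le C^{2^V}$, which proves the theorem.

For the modified stepsize of Section 4, note that every short iteration triggers a reset. It then multiplies each slack by at least $1-\beta$. A slow stretch takes $Z$ to at most $CZ$, and the bound becomes $C^V$. □

## References

[1] A.L. Tits & J.L. Zhou, "A Simple, Quadratically Convergent Interior Point Algorithm for Linear Programming and Convex Quadratic Programming," Institute for Systems Research, University of Maryland, T.R. 93-53, 1993.

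[2] J. Herskovits, "A Two-Stage Feasible Directions Algorithm for Nonlinear Constrained Optimization," *Math. Programming* 36 (1986), 19–38.

[3] A.L. Tits, P.-A. Absil & W.P. Woessner, "Constraint Reduction for Linear Programs with Many Inequality Constraints," *SIAM J. Optim.* 17 (2006), 119–146.

[4] P.-A. Absil & A.L. Tits, "Newton-KKT Interior-Point Methods for Indefinite Quadratic Programming," *Comput. Optim. Appl.* 36 (2007), 5–41.

[5] N. Megiddo & M. Shub, "Boundary Behavior of Interior Point Algorithms in Linear Programming," *Math. Oper. Res.* 14 (1989), 97–146.

[6] V. Klee & G.J. Minty, "How Good Is the Simplex Algorithm?," in *Inequalities III*, O. Shisha, ed., Academic Press, New York, 1972, 159–175.

[7] A. Deza, E. Nematollahi & T. Terlaky, "How Good Are Interior Point Methods? Klee–Minty Cubes Tighten Iteration-Complexity Bounds," *Math. Programming* 113 (2008), 1–14.

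[8] X. Allamigeon, P. Benchimol, S. Gaubert & M. Joswig, "Log-Barrier Interior Point Methods Are Not Strongly Polynomial," *SIAM J. Appl. Algebra Geom.* 2 (2018), 140–178.

[9] G. Li, Y. Wei, Y. Chi & Y. Chen, "Softmax Policy Gradient Methods Can Take Exponential Time to Converge," arXiv:2102.11270, 2021.

[10] I. Anagnostides, I. Panageas, N. Patris & T. Sandholm, "(Doubly) Exponential Lower Bounds for Follow the Regularized Leader in Potential Games," arXiv:2601.23248, 2026.

[11] G.W. Stewart, "On Scaled Projections and Pseudoinverses," *Linear Algebra Appl.* 112 (1989), 189–193.

[12] A. Ben-Tal & M. Teboulle, "A Geometric Property of the Least Squares Solution of Linear Equations," *Linear Algebra Appl.* 139 (1990), 165–170.

[13] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, Chichester, 1986.
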